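# Estimating Lipschitz-Killing curvature from normalized residuals: an elementary proof of the Taylor-Worsley theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Worsley (2007) estimate the Lipschitz-Killing curvatures of a Gaussian random field by the intrinsic volumes of a mesh whose vertices are the normalized residuals. Their main theorem says that, as the mesh is refined, this estimator converges almost surely to an unbiased limit. We give an elementary proof for $C^2$ fields with non-degenerate derivative on a compact triangulated region of dimension $D$, with $\nu\ge D+2$ residual degrees of freedom. Convergence comes from a signed count of nearest points, and unbiasedness from a cancellation among moments of $\chi$ variables. We do not use the Cheeger-Müller-Schrader theorem, normal cycles or the Gaussian kinematic formula. Convergence holds along every sequence of uniformly fat subdivisions with size tending to zero, so the meshes need not be random. With the limit defined through the local metric, as in the original paper, the bound on $\nu$ is sharp for $D\ge2$, although the two highest curvatures need only $\nu\ge D+1$.

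## 1 Introduction

A brain mapping study produces a test statistic at every point of a search region $S$, and needs a threshold for the largest of them. The usual threshold comes from the expected Euler characteristic of the excursion set. This depends on the noise only through the Lipschitz-Killing curvatures (LKCs) $\mathcal L_0(S),\dots,\mathcal L_D(S)$, which have to be estimated from the data.

Suppose that
$$Y_i(s)=x_i\,b(s)+a(s)Z_i(s),\qquad i=1,\dots,n,$$
where the regressors $x_i$ are known, $b(s)$ and $a(s)>0$ are unknown, and the $Z_i$ are independent copies of a centred Gaussian field $Z$ of unit variance. Let $u(s)$ be the vector of least squares residuals at $s$, scaled to length one, and let $\nu$ be $n$ minus the rank of the design. In an orthonormal basis of the residual space, after relabelling,
$$u(s)=\mathbf Z(s)/\|\mathbf Z(s)\|,\qquad \mathbf Z=(Z_1,\dots,Z_\nu)'.$$
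Following Worsley et al. (1999), Taylor and Worsley (2007) move each vertex $s$ of a mesh to $u(s)$ and take the intrinsic volumes of the resulting polyhedron. Their Theorem 2 asserts that, along suitable random meshes, these converge almost surely to $\mu_d(u(S))$, and that $\mathbb E\,\mu_d(u(S))=\mathcal L_d(S)$.

The case of an interval shows what to expect. The estimator is the length of a polygon inscribed in the curve $u$, so it tends to $\int\|\dot u\|\,ds$, where a dot denotes differentiation in $s$. The integrand is distributed as $\operatorname{Var}(\dot Z)^{1/2}\chi_{\nu-1}/\chi_\nu$, with independent $\chi$ variables, and $\mathbb E\chi_{\nu-1}\,\mathbb E\chi_\nu^{-1}=1$. Our aim is a proof in the same spirit for all $d$ and $D$.

The existing arguments rest on much deeper results. For convergence, Taylor and Worsley appeal to the approximation theorem of Cheeger, Müller and Schrader (1984). Fu (1993) found a conceptually simpler proof for polyhedra inscribed in a submanifold, using normal cycles and the theory of integral currents. Both results concern a non-degenerate metric, whereas $\dot u$ can lose rank when $\nu\le2D$.

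For unbiasedness, Taylor and Worsley treat $d=D$, following Kiebel et al. (1999), and defer the other cases to a monograph in preparation. The shortest general argument we know is that of Krishnan, Taylor and Adler (2017, Theorem 5.2), for closed manifolds and enough fields to give an embedding. It applies the Gaussian kinematic formula (Taylor 2006) twice and inverts a triangular system. It is written for $\mathbf Z/\sqrt\nu$, but its auxiliary linear field has unit variance only on the unit sphere, so it is really an argument about $u$. Those authors remark that a direct calculation would not be expected to be easy. We find that, at a single point, it takes about a page.

Section 2 defines the curvatures. Section 3 states the theorem and explains the idea of the proof, and Section 4 deals with $\nu=D+1$. The proofs are in the Appendix.

## 2 Lipschitz-Killing curvature

### 2.1 $S$ a union of cells

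Let $S$ be a finite simplicial complex of dimension $D$, whose closed simplices we call *cells*. A compact smooth manifold, with or without boundary, takes this form after a smooth triangulation. We assume throughout that, on each cell, $Z$ has $C^2$ sample paths and $\Lambda(s)=\operatorname{Var}(\dot Z(s))$ is positive definite.

The indicator functions of the cells are linearly independent, and
$$1_S=\sum_K\varepsilon_K1_K,\qquad \varepsilon_K=\sum_{K'\supseteq K}(-1)^{\dim K'-\dim K}.\tag{1}$$
Indeed, at a relative interior point of a cell $K_0$ the right side is $\sum_{K'}\sum_{K_0\subseteq K\subseteq K'}(-1)^{\dim K'-\dim K}$, and the inner sum vanishes unless $K'=K_0$. Curvatures are additive, so $\mathcal L_d(S)=\sum_K\varepsilon_K\mathcal L_d(K)$, and it is enough to define them on a cell.

### 2.2 Formal definition: a Gaussian normal vector

Let $f:K\to\mathbb R^\nu$ be $C^2$ and put $J=\det(\dot f'\dot f)^{1/2}$. Call $s$ *regular* if $J(s)>0$ and *singular* otherwise. Suppose that $s$ is a regular point in the relative interior of a $j$-dimensional face $F$ of $K$, possibly $K$ itself. A subscript $F$ denotes derivatives along $F$. Put
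$$G=\dot f_F'\dot f_F,\qquad N(s)=\{v:\ v'\dot f(s)(t-s)\le0\text{ for all }t\in K\},$$
and let $\gamma$ be a standard Gaussian vector in the orthogonal complement of the range of $\dot f_F(s)$. The curvature densities $c_d(s)$ are defined by
$$q_f(\lambda)=\det(G)^{-1/2}\,\mathbb E\big\{1[\gamma\in N(s)]\det(\lambda G-\gamma'\ddot f_F)\big\}=\sum_{d=0}^j(2\pi)^{(j-d)/2}c_d(s)\lambda^d,\tag{2}$$
with $c_d=0$ for $d>j$. For a weight function $w$ put
$$C_d(w)=\sum_F\int_Fw\,c_d\,ds,\qquad \mu_d(f(K))=C_d(1).$$
The integrals run over regular points. At a vertex, integration means evaluation and empty determinants are one.

These are the curvature integrals of Weyl (1939) with their boundary terms, the normal sphere being replaced by a Gaussian vector. By the Gauss equation they depend only on the metric $\dot f'\dot f$; see Adler and Taylor (2007, Chapter 10). We need two cases.

* The map $s\mapsto Z(s)\in L^2(\mathbb P)$ has metric $\Lambda$, and gives $\mathcal L_d(K)$. Here $\gamma'f$ is a copy of $Z$ conditioned on $\dot Z_F(s)=0$. We write $q_Z$ for the polynomial (2).
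* The map $u$ gives $\mu_d(u(K))$, and $\mu_d(u(S))=\sum_K\varepsilon_K\mu_d(u(K))$. This is the convention of Taylor and Worsley (2007, Appendix A.5): only the metric $\dot u'\dot u$ is used, and self-intersections of the image play no part.

## 3 The sample estimator

### 3.1 Meshes

A *mesh of size $h$ and fatness $\theta$* is a simplicial subdivision of $S$ in which every simplex of dimension $l$ has diameter at most $h$ and volume at least $\theta h^l$. A sequence of meshes is *admissible* if $h\to0$ with $\theta>0$ fixed.

Admissible sequences exist for any prescribed sizes tending to zero. Order the vertices of $S$, and use this order to identify each $k$-cell with $\{0\le t_1\le\dots\le t_k\le1\}$. Cut along the hyperplanes on which some $t_a$ or $t_a-t_b$ is a multiple of $1/m$, taking $m$ of order $1/h$ (Freudenthal 1942). The cuts agree on common faces, and the pieces have finitely many shapes.

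Let $g$ be affine on each mesh simplex $\tau$ and equal to $u$ at the vertices. The estimator is the intrinsic volume of the image, computed by inclusion-exclusion over the mesh:
$$\widehat{\mathcal L}_d(S)=\sum_\tau\varepsilon_\tau\,\mu_d(g(\tau))=\sum_{\dim\tau\ge d}(-1)^{\dim\tau-d}\mu_d(g(\tau)).\tag{3}$$
Here $\varepsilon_\tau$ is given by (1) for the mesh, and $\mu_d(g(\tau))$ is the ordinary intrinsic volume of a convex polytope. The second expression is the computing formula of Taylor and Worsley. We prove the equality in Appendix A.1.

### 3.2 Consistency and bias

**Theorem 1.** *Let $S$ and $Z$ be as in Section 2.1, let $\nu\ge D+2$ and let $0\le d\le D$.*

*(a) With probability one, $\widehat{\mathcal L}_d(S)\to\mu_d(u(S))$ along every admissible sequence of meshes.*

*(b) $\mu_d(u(S))$ is integrable, and $\mathbb E\,\mu_d(u(S))=\mathcal L_d(S)$.*

Part (a) includes the existence of the meshes asserted by Taylor and Worsley. It also covers a sequence fixed in advance, a case they leave unproved. As in their theorem, (b) concerns the limit. On a finite mesh the estimator can be biased (Telschow et al. 2020).

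Part (a) comes from a deterministic result that allows singular points.

**Proposition 2.** *Let $K$ be a simplex of dimension $k<\nu$, and let $f:K\to\mathbb R^\nu$ be $C^2$. Suppose that*
$$\int_F\frac{ds}{J(s)}<\infty\quad\text{for every face }F\text{ of }K.\tag{4}$$
*Then the quantity (3), formed from $f$ on $K$, tends to $\mu_d(f(K))$ along every admissible sequence of meshes.*

### 3.3 Intuitive idea: counting nearest points

Take a point $x$ close to a small regular piece of $f(K)$. The smooth piece has just one point nearest to $x$. Each simplex of the polyhedron has its own nearest point, and we count these with the weights $\varepsilon_\tau$. The weights add to one, and they cancel exactly except within $O(h)$ of the smooth nearest point. Integrating over $x$ gives the tube polynomial of the polyhedron on one side and that of the smooth piece on the other, so the coefficients converge.

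The signed count is the index of Banchoff (1967), in the form for distance functions used by Schneider (1980) in his Steiner formula with multiplicities. Bounding total absolute curvature through fatness is also a step in Fu (1993). What we add is the direct passage to the limit in the count, the control of singular points by (4), and the pointwise calculation for (b).

## 4 The case $\nu=D+1$

Taylor and Worsley prove unbiasedness of the volume term with more than $D$ fields. With exactly $D+1$, the map $u$ goes into a sphere of the same dimension as $S$, and the metric $\dot u'\dot u$ has constant curvature whatever the field.

**Proposition 3.** *Let $S$ and $Z$ be as in Section 2.1 and let $\nu=D+1$. Both parts of Theorem 1 hold for $d=D$ and $d=D-1$. If $D\ge2$, $S$ is a simplex in $\mathbb R^D$ and $Z$ is stationary, then*
$$\mathbb E\,\mu_{D-2}(u(S))=\mathcal L_{D-2}(S)+\frac{D(D-1)}{4\pi}\mathcal L_D(S).$$

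For $\nu\le D$ every point of a $D$-cell is singular, and even the volume term is lost. So Theorem 1 and Proposition 3 cover every $\nu$ for which the original statement, made for all $d$ with the convention of Section 2.2, is true in general. In three dimensions the requirement is $\nu\ge5$.

## A Appendix

We use three textbook facts about convex sets (Klain and Rota 1997; Schneider 2014).

1. There is a linear functional $\varphi$, the Euler characteristic, on the span of the indicators of compact convex sets, equal to one on each non-empty such set. On a polytopal complex it is the alternating count of the faces.
2. For a convex polytope $P$, $\mu_d(P)$ is the sum over its $d$-faces of volume times external angle. It is continuous in the vertices of $P$.
3. (Crofton) $\mu_d(P)$ is the suitably normalized invariant measure of the set of flats of codimension $d$ that meet $P$.

### A.1 Reduction to one cell

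First, $u$ is almost surely defined and $C^2$ on each cell when $\nu>D$. If $\mathbf Z$ has Lipschitz constant at most $L$ and vanishes somewhere on a cell, then $\|\mathbf Z\|\le Lh$ at one of $O(h^{-D})$ grid points. This has probability $O(h^{\nu-D})$, and we let $h\to0$.

Next we prove the equality in (3). For a flat $E$ of codimension $d$, the sets $\tau\cap g^{-1}(E)$ are convex. So (1) gives
$$\varphi(g^{-1}(E))=\sum_\tau\varepsilon_\tau1[g(\tau)\cap E\ne\emptyset].$$
For almost every $E$, each non-empty $\tau\cap g^{-1}(E)$ meets the relative interior of $\tau$ and has dimension $\dim\tau-d$. These sets are then the faces of a polytopal complex, so the same formula holds with $(-1)^{\dim\tau-d}$ in place of $\varepsilon_\tau$. Integrating over $E$ gives (3).

Finally, expand each $1_K$ in (1) in terms of the mesh on $K$. Linear independence of the indicators $1_\tau$ shows that $\widehat{\mathcal L}_d(S)=\sum_K\varepsilon_K\widehat{\mathcal L}_d(K)$. The estimator, its proposed limit and its target are thus the same linear combination of their values on cells. From now on we work on one cell $K$, of dimension $k\le D$.

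### A.2 Proof of Proposition 2

Constants $C$ may depend on $f$, $K$, $\theta$ and a bound for $\|x\|$, but not on $h$. Fatness has two consequences. A ball of radius $O(h)$ meets a bounded number of mesh simplices, and so the $\varepsilon_\tau$ are bounded. Also, Taylor's theorem along the edges gives, on each $k$-simplex of the mesh,
$$\|g-f\|\le Ch^2,\qquad\|\dot g-\dot f\|\le Ch.\tag{5}$$
We may assume that $g$ is injective on each simplex. An arbitrarily small change in its vertex values achieves this, preserves (5), and alters (3) by as little as we please.

**The index.** For $x\in\mathbb R^\nu$ put $\psi=\frac12\|f-x\|^2$ and $\hat\psi=\frac12\|g-x\|^2$. Let $B\subseteq K$ be non-empty, compact and convex. For each $\tau$ that meets $B$, the strictly convex function $\hat\psi$ has a unique minimizer $p_\tau$ on $\tau\cap B$. Define
$$i_B(p,x)=\sum_{\tau:\ p_\tau=p}\varepsilon_\tau.$$
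A local minimum of a convex function is global, so $i_B(p,x)=i_K(p,x)$ whenever $B$ is a neighbourhood of $p$ in $K$.

**Lemma 4.** *We have $\sum_pi_B(p,x)=1$. If $i_B(p,x)\ne0$, then*
$$\dot\psi(p)(t-p)\ge-Ch\|t-p\|\quad\text{for all }t\in B.\tag{6}$$

*Proof.* The sum is $\sum_\tau\varepsilon_\tau\varphi(\tau\cap B)=\varphi(B)=1$.

By (5), on every $k$-simplex containing $p$ the gradient of $\hat\psi$ at $p$ is within $Ch$ of $\dot\psi(p)$. Suppose that (6) fails with this $C$, and let $e=(t-p)/\|t-p\|$. Then $\hat\psi$ strictly decreases along every segment in $K$ that lies close enough to $p$ and has direction close enough to $e$.

Put $a=p+\delta e$, and let $Q$ be the convex hull of $a$ and $\{s\in B:\|s-p\|\le\delta^2\}$. The direction from any other point of $Q$ to $a$ is $e+O(\delta)$. So for small $\delta$, the set $Q\subseteq B$ meets only simplices containing $p$, and $\hat\psi$ strictly decreases along every segment in $Q$ that ends at $a$.

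For small $\alpha>0$, the set
$$Q_-=\{s\in Q:\hat\psi(s)\le\hat\psi(p)-\alpha\}$$
is therefore non-empty and star-shaped about $a$. It is the union of the convex sets $Q_-\cap\tau$. Joining each of these to $a$ writes $Q_-$ as a finite union of convex sets with a common point, so $\varphi(Q_-)=1$ by inclusion-exclusion.

Since $Q$ is a neighbourhood of $p$ in $B$, for small $\alpha$ the set $Q_-\cap\tau$ is non-empty exactly when $p\in\tau$ and $p_\tau\ne p$. Hence
$$1=\varphi(Q_-)=\sum_{\tau\ni p}\varepsilon_\tau-i_B(p,x)=1-i_B(p,x).\qquad\square$$

**The tube polynomial of the mesh.** Let $\sigma$ be a $d$-face of $\tau$, and let $\beta(\sigma,\tau)$ be the external angle of $g(\tau)$ at $g(\sigma)$. The points $x$ whose nearest point in $g(\tau)$ is in the relative interior of $g(\sigma)$, at distance at most $r$, form an orthogonal product. One factor is that relative interior, and the other is a sector of volume $\beta(\sigma,\tau)\omega_{\nu-d}r^{\nu-d}$, where $\omega_l$ is the volume of the unit ball in $\mathbb R^l$. Summing with the weights $\varepsilon_\tau$ gives, for bounded Borel $w$,
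$$\int_{\mathbb R^\nu}\sum_pw(p)\,i_K(p,x)\,1[\|x-g(p)\|\le r]\,dx=\sum_d\omega_{\nu-d}r^{\nu-d}\widehat C_d(w).\tag{7}$$
Here, with $\bar w_\sigma$ the average of $w$ over $\sigma$,
$$\widehat C_d(w)=\sum_{\dim\sigma=d}\kappa_\sigma\bar w_\sigma,\qquad\kappa_\sigma=\operatorname{vol}_d(g(\sigma))\sum_{\tau\supseteq\sigma}\varepsilon_\tau\beta(\sigma,\tau).$$
The quantity (3) is $\widehat C_d(1)$, so we must show that $\widehat C_d(1)\to C_d(1)$.

**Regular points.** Let $B$ be the intersection of $K$ with a small closed ball about a regular point, and let $U$ be the closed $r_0$-neighbourhood of $f(B)$. Since $\ddot\psi=\dot f'\dot f+(f-x)'\ddot f$, we can take the ball and $r_0$ so small that $\ddot\psi\ge cI$ on $B$ for all $x\in U$, with $c>0$. Let $w$ be continuous and vanish outside the concentric ball of half the radius, and let $0<r<r_0$. In (7) we may replace $i_K$ by $i_B$, and for small $h$ the integrand vanishes outside $U$.

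For $x\in U$ let $s=s(x)$ minimize $\psi$ on $B$. Then $\dot\psi(s)(p-s)\ge0$ for all $p\in B$. If $i_B(p,x)\ne0$, then (6) with $t=s$ gives
$$c\|p-s\|^2\le(\dot\psi(p)-\dot\psi(s))(p-s)\le Ch\|p-s\|.$$
So the non-zero indices lie within $O(h)$ of $s(x)$. They are therefore bounded in number and size, and by Lemma 4 they add to one.

It follows that the integrand of (7) is bounded and converges, unless $x$ is at distance exactly $r$ from $f(B)$. Those $x$ form a null set for all but countably many $r$. For the remaining $r$, the left side of (7) tends to
$$\int_Uw(s(x))\,1[\|x-f(s(x))\|\le r]\,dx.\tag{8}$$

We evaluate (8) as Weyl did. If $w(s)\ne0$ and $\|v\|\le r$, convexity of $\psi$ shows that $s(f(s)+v)=s$ exactly when $v\in N(s)$. So we may substitute $x=f(s)+v$, face by face. Over a $j$-face $F$ the Jacobian is $\det(G)^{-1/2}\det(G-v'\ddot f_F)$, which is positive because $G-v'\ddot f_F=\ddot\psi_F$. For a function $e$ on $\mathbb R^{\nu-j}$ that is positively homogeneous of degree $j-d$, polar coordinates give
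$$\int_{\|v\|\le r}e(v)\,dv=\omega_{\nu-d}r^{\nu-d}(2\pi)^{-(j-d)/2}\,\mathbb E\,e(\gamma).$$
Apply this to the homogeneous parts of the Jacobian, multiplied by $1[v\in N(s)]$. By (2), the integral (8) equals $\sum_d\omega_{\nu-d}r^{\nu-d}C_d(w)$.

Polynomials of bounded degree that converge at infinitely many points have convergent coefficients. Hence
$$\widehat C_d(w)\to C_d(w).\tag{9}$$
A partition of unity extends (9) to every continuous $w$ that vanishes near the singular set. If there are no singular points, take $w=1$ and the proof is complete.

**Singular points.** Let $\sigma$ be a mesh simplex, and let $F$, of dimension $j$, be the smallest face of $K$ containing it. Choose a $j$-simplex $\sigma^*$ of the mesh with $\sigma\subseteq\sigma^*\subseteq F$. Apply (7) with $r=1$ and with $w$ the indicator of the relative interior of $\sigma$. The integrand is bounded.

Where the integrand is non-zero, (6) holds at some $p\in\sigma$ in the relative interior of $F$, and so in both directions along every line of $F$ through $p$. Thus for every $s\in\sigma^*$,
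$$\|x-f(s)\|\le C,\qquad\|\dot f_F(s)'(x-f(s))\|\le Ch.$$
These $x$ fill a volume of at most $Ch^j\det(G(s))^{-1/2}\le Ch^j/J(s)$. Averaging over $s\in\sigma^*$ and using fatness gives
$$|\kappa_\sigma|\le C\int_{\sigma^*}\frac{ds}{J(s)}.\tag{10}$$
Each $\sigma^*$ serves for at most $2^{j+1}$ simplices $\sigma$. On the smooth side, $|c_d|\le C/J$ directly from (2).

Let $\Sigma_\delta$ be the $\delta$-neighbourhood of the singular set. That set is closed, and by (4) it is null in each face, so
$$\epsilon(\delta)=\sum_F\int_{F\cap\Sigma_\delta}\frac{ds}{J(s)}\to0\quad\text{as }\delta\to0.$$
Choose a continuous $w:K\to[0,1]$ that is zero near the singular set and one outside $\Sigma_\delta$. For $h<\delta$, both $|\widehat C_d(1-w)|$ and $|C_d(1-w)|$ are at most $C\epsilon(2\delta)$. With (9), this gives
$$\limsup|\widehat C_d(1)-C_d(1)|\le C\epsilon(2\delta).$$
Now let $\delta\to0$. $\square$

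### A.3 Proof of Theorem 1: consistency

Fix $s\in K$ and put $R=\|\mathbf Z(s)\|\sim\chi_\nu$. Unit variance makes $\dot{\mathbf Z}(s)$ independent of $\mathbf Z(s)$, and $\dot u=(I-uu')\dot{\mathbf Z}/R$. In coordinates with $\Lambda(s)=I$, the matrix $R\dot u$ is therefore a standard Gaussian $(\nu-1)\times k$ matrix on $u^\perp$, independent of $R$. Gram-Schmidt orthogonalization of its columns gives, in the original coordinates,
$$J(s)\sim\det(\Lambda(s))^{1/2}R^{-k}\chi_{\nu-1}\cdots\chi_{\nu-k},\tag{11}$$
with independent factors. Since $\nu-k\ge2$, the mean of $1/J(s)$ is finite and bounded in $s$. By Fubini's theorem, (4) holds almost surely for $f=u$. This event does not involve the mesh, and on it Proposition 2 applies. $\square$

### A.4 Proof of Theorem 1: unbiasedness

Fix $s$ in the relative interior of a $j$-face $F$. By (11) it is almost surely regular. We show that $\mathbb E\,q_u(\lambda)=q_Z(\lambda)$. A linear change of coordinates multiplies both sides by the same Jacobian, so assume that $\Lambda(s)=I$ and that the first $j$ coordinates run along $F$.

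**The field.** Write $\dot Z(s)=(A,V)$, where $A=\dot Z_F(s)$. Differentiating $\operatorname{Var}(Z)=1$ twice gives $\operatorname{Cov}(\ddot Z_F,Z)=-I$. Regression on $(Z,A)$ then gives
$$\ddot Z_F=-ZI+\Gamma(A)+W,$$
where $\Gamma$ is a fixed linear map and $(V,W)$ is independent of $(Z,A)$. When $A=0$, the normal cone condition says that $V$ lies in a fixed cone $\Omega$. With $\xi\sim N(0,1)$ independent of $(V,W)$, we obtain
$$q_Z(\lambda)=\mathbb E\big\{1[V\in\Omega]\det((\lambda+\xi)I-W)\big\}.\tag{12}$$

**The residuals.** Bold letters denote the $\nu$ stacked copies. As in Appendix A.3, $G=M/R^2$, where $M=H'H$ and $H$ is a standard Gaussian $(\nu-1)\times j$ matrix independent of $R$. Split the normal vector as $\gamma=\xi u+\eta$. Then $\eta$ is standard Gaussian in the space orthogonal to $\mathbf Z(s)$ and the columns of $\mathbf A$, so $\|\eta\|\sim\chi_{\nu-j-1}$ is positive.

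Differentiating $u'u=1$ gives $u'\dot u=0$ and $u'\ddot u_F=-G$. Differentiating $\mathbf Z=\|\mathbf Z\|u$ and multiplying by $\eta'$ removes every term that contains $u$ or $\dot u_F$. Hence
$$\gamma'\dot u=(0,\ \eta'\mathbf V/R),\qquad\gamma'\ddot u_F=-\xi G+\eta'\mathbf W/R.$$
Given $\mathbf Z(s)$, $\mathbf A$ and $\gamma$, the pair $(\eta'\mathbf V,\eta'\mathbf W)$ has the law of $\|\eta\|(V,W)$. Therefore
$$\mathbb E\,q_u(\lambda)=\mathbb E\Big\{1[V\in\Omega]\,\frac{R^j}{\det(M)^{1/2}}\det\Big((\lambda+\xi)\frac M{R^2}-\frac{\|\eta\|}RW\Big)\Big\},\tag{13}$$
where $\xi$, $R$, $M$, $\|\eta\|$ and $(V,W)$ are independent.

**The cancellation.** Expand the last determinant in (13) into products of an $l\times l$ minor $\det M_{\mathcal I\mathcal J}$ and the complementary minor of $-W$. The expansion is that of the determinant in (12), except that the minor $\det I_{\mathcal I\mathcal J}$ of the identity is replaced by
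$$R^{-l}\cdot\frac{\det M_{\mathcal I\mathcal J}}{\det(M)^{1/2}}\cdot\|\eta\|^{j-l}.\tag{14}$$
It remains to show that (14) has mean one if $\mathcal I=\mathcal J$, and mean zero otherwise.

Suppose that $\mathcal I=\mathcal J$. Gram-Schmidt orthogonalization of $H$, starting with the columns in $\mathcal I$, shows that the middle factor is distributed as $\chi_{\nu-1}\cdots\chi_{\nu-l}/(\chi_{\nu-l-1}\cdots\chi_{\nu-j})$, with independent variables. Put $m_a=\mathbb E\chi_a$. The formula $\mathbb E\chi_a^b=2^{b/2}\,\Gamma(\frac{a+b}2)/\Gamma(\frac a2)$ gives
$$\mathbb E\chi_a^{b+1}=m_{a+b}\,\mathbb E\chi_a^b\qquad(a+b>0).$$
The means of the three factors of (14) are thus
$$\frac1{m_{\nu-1}\cdots m_{\nu-l}},\qquad\frac{m_{\nu-1}\cdots m_{\nu-l}}{m_{\nu-l-2}\cdots m_{\nu-j-1}},\qquad m_{\nu-l-2}\cdots m_{\nu-j-1},$$
with empty products equal to one. Every subscript is positive because $\nu\ge j+2$, and the product of the three means is one.

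Suppose that $\mathcal I\ne\mathcal J$. Then (14) has absolute mean at most one, since $2|\det M_{\mathcal I\mathcal J}|\le\det M_{\mathcal I\mathcal I}+\det M_{\mathcal J\mathcal J}$. Changing the sign of a column of $H$ indexed by $\mathcal I\setminus\mathcal J$ changes the sign of (14) and preserves its law. So its mean is zero.

Thus (13) equals (12). The same bounds show that $\mathbb E|c_d(s)|$ is bounded in $s$, because $\Lambda$, $\Lambda^{-1}$ and the moments of $\ddot Z$ are bounded on $K$. Comparing coefficients of $\lambda^d$ and integrating over the faces gives $\mathbb E\,\mu_d(u(K))=\mathcal L_d(K)$. $\square$

### A.5 Proof of Proposition 3

Cells of dimension below $D$ are covered by Theorem 1, so let $k=D$. The calculation in Appendix A.4 still applies to every face with $j\le D-1$. In the interior of $K$ we have $c_D=J$, whose mean is $\det(\Lambda)^{1/2}$ by (11) and the moment formula. There $c_{D-1}=0$ for both $u$ and $Z$, being the mean of a linear function of $\gamma$. This proves (b) for $d=D$ and $d=D-1$.

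By the second expression in (3), $\widehat{\mathcal L}_D(K)$ is the total volume of the images of the $D$-simplices. Likewise $\widehat{\mathcal L}_{D-1}(K)$ is half the total volume of the images of the $(D-1)$-simplices on $\partial K$. By (5) these converge to $\int_KJ\,ds$ and to $\frac12\sum_F\int_F\det(G)^{1/2}ds$, summed over the facets. Almost every point of each facet is almost surely regular, so the limits are $\mu_D(u(K))$ and $\mu_{D-1}(u(K))$. This proves (a).

Finally, in the interior of $K$ we have $\eta=0$, so $q_u(\lambda)=J\,\mathbb E(\lambda+\xi)^D$ and $c_{D-2}=D(D-1)J/(4\pi)$. For a stationary field the metric $\Lambda$ is constant, and its interior density of order $D-2$ is zero. The proper faces contribute no bias, so integrating the mean of $c_{D-2}$ gives the stated formula. $\square$
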